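# Expressive power of compositional models in evidence theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multidimensional basic assignment can be assembled from low-dimensional ones either by Dempster's rule or by the operator of composition of Jiroušek and Vejnarová. We compare the two methods for binary variables, allowing auxiliary variables that are marginalized out and masses that are arbitrary real numbers. Up to a polynomial change of size, compositional models turn out to be the same as randomized circuits with an NP oracle whose output describes a set. We deduce that every model built by Dempster's rule, whatever its conflict, is exactly a marginal of a polynomially larger perfect sequence of at most three-dimensional assignments. This is an existence result, not an efficient conversion. A polynomial simulation in the opposite direction exists if and only if coNP ⊆ NP/poly, which would collapse the polynomial hierarchy.

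For treewidth the comparison needs no hypothesis. If size is not restricted, composition needs at most about twice the width required by Dempster's rule, and it can need exponentially less. For every probability distribution, the least width of an evidential compositional model equals, up to an additive constant, the binary logarithm of the least width of a probabilistic one.

*Keywords:* Evidence theory; Operator of composition; Dempster's rule; Multidimensional models; Succinctness

## 1. Introduction—motivation

A basic assignment for $n$ binary variables has $2^{2^n}-1$ entries, so a model of any realistic dimension must be assembled from small pieces. Evidence theory offers two ways to do this. The older one combines the pieces by Dempster's rule [16] and underlies graphical belief function models [17]. The other, developed by Jiroušek and Vejnarová [12] following [13], joins the pieces from left to right with an operator of composition.

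At first sight composition is the weaker tool. It never revises what has already been assembled, whereas under Dempster's rule each piece acts on all the others through conflict and normalization. We ask whether this impression survives when auxiliary variables are allowed. Which basic assignments are marginals of small compositional models, and how does this class compare with the one obtained from Dempster's rule?

The closest earlier work is that of Jiroušek, Kratochvíl and Shenoy [10]. They showed that directed graphical belief function models can be written as compositional models, but not conversely. They also described when the operator of [12] agrees with a second operator, derived from Dempster's rule in [11]. The factors of their directed models have vacuous marginals on the parent variables, so no conflict arises. Another comparison with directed networks is given in [19], and local computations are studied in [9]. To our knowledge, neither models with arbitrary conflict nor the savings obtainable from auxiliary variables have been compared before.

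The answer reverses the first impression. The operator of composition inspects the projection of the focal element built so far, and finding out whether a point belongs to this projection is an NP query. After fixing notation (Section 2), we show that this describes the power of the operator exactly, up to polynomial overhead (Section 3). It follows that composition can reproduce Dempster's normalization, while the converse simulation is equivalent to coNP ⊆ NP/poly (Section 4). Section 5 compares the two kinds of models by width. All variables are binary, and the masses in a model are not charged for their numerical precision.

## 2. Basic notions

### 2.1. Set notation

For a finite index set $K$ let $\mathbf X_K=\{0,1\}^K$. In particular, $\mathbf X_\emptyset$ is a one-point set. We identify a variable with its index. Projections of points and sets to $M\subseteq K$ are written $x^{\downarrow M}$ and $A^{\downarrow M}$. The *join* of $A\subseteq\mathbf X_K$ and $B\subseteq\mathbf X_L$ is
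$$A\bowtie B=\{x\in\mathbf X_{K\cup L}: x^{\downarrow K}\in A,\ x^{\downarrow L}\in B\}.$$

A *basic assignment* $m$ on $\mathbf X_K$ is the distribution of a random nonempty subset $A$ of $\mathbf X_K$. Its *marginal* $m^{\downarrow M}$ is the distribution of $A^{\downarrow M}$. Sets of positive mass are *focal elements*, and their union is denoted $\operatorname{supp} m$. An assignment is *vacuous* if $m(\mathbf X_K)=1$. It is *Bayesian* if all its focal elements are singletons, and we then identify it with a probability distribution.

### 2.2. Dempster's rule and the operator of composition

Let $m_1,\dots,m_\ell$ be basic assignments on $\mathbf X_{K_1},\dots,\mathbf X_{K_\ell}$. Draw $A_i$ from $m_i$ independently. The *Dempster combination* $m_1\oplus\dots\oplus m_\ell$ is the distribution of $A_1\bowtie\dots\bowtie A_\ell$, conditioned on this set being nonempty. It is defined when the condition has positive probability. Since joins distribute over unions,
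$$\operatorname{supp}(m_1\oplus\dots\oplus m_\ell)=\operatorname{supp}m_1\bowtie\dots\bowtie\operatorname{supp}m_\ell. \tag{1}$$

**Definition 1** ([12]). Let $m_1$ be defined on $\mathbf X_K$ and $m_2$ on $\mathbf X_L$. For $C\subseteq\mathbf X_{K\cup L}$ put $\mu=m_2^{\downarrow K\cap L}(C^{\downarrow K\cap L})$. The *composition* $(m_1\triangleright m_2)(C)$ equals

- [a] $m_1(C^{\downarrow K})\,m_2(C^{\downarrow L})/\mu$, if $\mu>0$ and $C=C^{\downarrow K}\bowtie C^{\downarrow L}$;
- [b] $m_1(C^{\downarrow K})$, if $\mu=0$ and $C=C^{\downarrow K}\times\mathbf X_{L\setminus K}$;
- [c] $0$ otherwise.

The expression $m_1\triangleright\dots\triangleright m_\ell$ is always evaluated from left to right, and $m_1,\dots,m_\ell$ is called its *generating sequence*. We write
$$V_i=K_1\cup\dots\cup K_i,\qquad S_i=K_i\cap V_{i-1}.$$

**Lemma 1.** *Let $R_0=\mathbf X_\emptyset$. For $i=1,\dots,\ell$ put $D=R_{i-1}^{\downarrow S_i}$. If $m_i^{\downarrow S_i}(D)>0$, draw $B_i$ from $m_i$ conditioned on $B_i^{\downarrow S_i}=D$. Otherwise let $B_i=D\times\mathbf X_{K_i\setminus S_i}$. Put $R_i=R_{i-1}\bowtie B_i$. Then $R_\ell$ has distribution $m_1\triangleright\dots\triangleright m_\ell$, and $R_\ell^{\downarrow V_i}=R_i$ and $R_\ell^{\downarrow K_i}=B_i$ for all $i$.*

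**Proof.** The sets $R_{i-1}$ and $B_i$ have the same projection to $S_i$, so both are projections of their join. Hence a set can arise as $R_i$ only if it is the join of its projections to $V_{i-1}$ and $K_i$, and then it arises in only one way. The probability of this is the value given by Definition 1. □

A generating sequence is *perfect* if every $m_i$ is a marginal of $M=m_1\triangleright\dots\triangleright m_\ell$. We use two results of [12].

- **(F1)** Replacing every $m_i$ by $M^{\downarrow K_i}$ does not change $M$. Thus every sequence can be made perfect with the same index sets [12, Theorems 4 and 5].
- **(F2)** For any basic assignment $M$ and disjoint $I,J,S$, write $I\perp\!\!\!\perp J\mid S$ if $M^{\downarrow I\cup J\cup S}=M^{\downarrow I\cup S}\triangleright M^{\downarrow J\cup S}$. This relation satisfies the semigraphoid axioms [12, Theorems 1 and 2].

### 2.3. Representations

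**Definition 2.** Let $m$ be a basic assignment on $\mathbf X_N$, $N\neq\emptyset$. A sequence $m_1,\dots,m_\ell$ with nonempty index sets and $N\subseteq V_\ell$ is a *compositional representation* of $m$ if
$$(m_1\triangleright\dots\triangleright m_\ell)^{\downarrow N}=m.$$
It is a *Dempster representation* of $m$ if $(m_1\oplus\dots\oplus m_\ell)^{\downarrow N}=m$. Its *dimension* is $\max_i|K_i|$, and its *size* is
$$\sum_{i=1}^{\ell}|K_i|\sum_{A:\,m_i(A)>0}|A|.$$
The least sizes of the two kinds of representations are denoted $\operatorname{size}_\triangleright(m)$ and $\operatorname{size}_\oplus(m)$.

The size is the number of bits in a list of all focal elements, and it also bounds the number of real parameters. For sequences of dimension at most three it lies between $\ell$ and a constant multiple of $\ell$.

### 2.4. Circuits

An *ordinary circuit* is a Boolean circuit with arbitrary gates of fan-in at most two. Its size counts gates, inputs and outputs. An *∃-gate* is specified by an ordinary circuit $\psi(v,y)$. On input $v$ it returns 1 if and only if $\psi(v,y)=1$ for some $y$, and its size is that of $\psi$.

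An *oracle circuit* may contain both kinds of gates. This is the usual nonuniform model of computation with an NP oracle [1]. An oracle circuit can find the lexicographically first element of a nonempty set $\{x:\exists y\ \psi(v,x,y)=1\}$ by using one ∃-gate for each bit of $x$.

We call $\psi$ a *nondeterministic circuit* for the set $\{v:\exists y\ \psi(v,y)=1\}$. The class NP/poly consists of the languages having nondeterministic circuits of polynomial size.

*Coins* are independent random bits with arbitrary real biases. A choice among $t$ alternatives with prescribed probabilities can be made with $t-1$ coins and $O(t)$ gates.

**Definition 3.** A *sampler* for $m$ consists of coins $\omega$, an oracle circuit $G$ and an ordinary circuit $\varphi$ such that the random set
$$R(\omega)=\{x\in\mathbf X_N:\exists y\ \varphi(G(\omega),x,y)=1\}$$
has distribution $m$. The least total size of a sampler for $m$ is denoted $\operatorname{size}_\exists(m)$.

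## 3. What generating sequences can compute

### 3.1. Four elementary steps

Let $R$ be the current set in the procedure of Lemma 1. Each of the following steps introduces one new variable $c$.

- **Free variable.** Composition with the vacuous assignment on $c$ turns $R$ into $R\times\{0,1\}$.
- **Coin.** Composition with a Bayesian assignment on $c$ turns $R$ into $R\times\{\omega\}$, where $\omega$ is a new coin.
- **Gate.** Let $a,b$ be old variables and $f$ a Boolean function. Give mass $1/15$ to the graph of $f$ over each of the 15 nonempty subsets of $\mathbf X_{\{a,b\}}$. Composition turns $R$ into $\{(x,f(x_a,x_b)):x\in R\}$. Functions of one variable are treated in the same way.
- **Test.** Let $a$ be an old variable. On the pair $(a,c)$ give mass $1/3$ to each of $\{0\}\times\{0\}$, $\{1\}\times\{1\}$ and $\{0,1\}\times\{1\}$. Composition turns $R$ into $R\times\{\max_{x\in R}x_a\}$.

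In the last two steps every possible projection $D$ belongs to exactly one focal element, so the stated effects follow from Lemma 1. None of the steps uses case [b] of Definition 1.

We call a variable *settled* if it is constant on the current set. Coins and results of tests are settled, and so are results of gates with settled inputs.

**Example 1.** Let $m_1(\{0\})=m_1(\{0,1\})=1/2$ on the variable $a$, and let $m_2$ be the test. Then $m_1\triangleright m_2$ has the two focal elements $\{(0,0)\}$ and $\{0,1\}\times\{1\}$. The value $c=0$ certifies that the first piece of evidence has excluded $a=1$.

Under Dempster's rule, $\{(0,0)\}$ also arises from the focal element $\{0,1\}$ of $m_1$. The value $c=0$ then certifies nothing of the kind.

### 3.2. Characterization

**Theorem 1.** *For every basic assignment $m$ on binary variables,*
$$\operatorname{size}_\triangleright(m)=O\big(\operatorname{size}_\exists(m)^2\big),\qquad \operatorname{size}_\exists(m)=O\big(\operatorname{size}_\triangleright(m)^2\big),$$
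*with absolute constants. The first bound is attained by a perfect sequence of dimension at most three.*

**Proof.** Take a sampler of size $s$. Introduce its coins and evaluate $G$ gate by gate, keeping the value of every gate in a settled variable. An ordinary gate takes one elementary step. For an ∃-gate with settled input $v$, introduce fresh free variables $y$, evaluate $\psi(v,y)$ by gate steps, and test the result. The test returns $\max_y\psi(v,y)$, as required.

With $|N|$ further ∃-gates, compute in settled variables the first element $x^*$ of $R(\omega)$. Then introduce fresh free variables $x',y$ and evaluate $\varphi(G(\omega),x',y)$. By gate steps, define the variables of $N$ as
$$x=\begin{cases}x'&\text{if }\varphi(G(\omega),x',y)=1,\\ x^*&\text{otherwise.}\end{cases}$$
The projection of the final set to $N$ is exactly $R(\omega)$. We have used $O(s^2)$ steps of dimension at most three, and (F1) makes the sequence perfect.

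Conversely, take a compositional representation of size $s$. We simulate Lemma 1, recording the choices in a string $z$. It has one bit $z_{j,B}$ for each focal element $B$ of each $m_j$. If step $j$ falls under case [b], all its bits are zero, since such a step puts no constraint on a point of $R_{j-1}\times\mathbf X_{K_j\setminus S_j}$.

A point $x$ belongs to $R_i$ if and only if $x^{\downarrow K_j}\in B$ whenever $j\le i$ and $z_{j,B}=1$. An ordinary circuit of size $O(s)$ in $(z,x)$ decides this.

At step $i$, consider each focal element $D$ of $m_i^{\downarrow S_i}$. The equality $R_{i-1}^{\downarrow S_i}=D$ is decided by $|D|+1$ ∃-gates. For each point of $D$, one gate asks whether it belongs to the projection. One more asks whether some point outside $D$ does. If the equality holds, we choose $B_i$ with fresh coins from the corresponding conditional distribution.

Altogether this takes $O(s)$ ∃-gates of size $O(s)$ each. Let $G$ output $z$, and let $\varphi$ be the membership circuit of $R_\ell$, with the auxiliary variables as $y$. □

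## 4. Comparison with Dempster's rule

### 4.1. Exact sampling with real weights

To reproduce Dempster's rule we must sample from a product distribution conditioned on an NP event, whose probability may be arbitrarily small. Sampling with an NP oracle goes back to Jerrum, Valiant and Vazirani [8]. Bellare, Goldreich and Petrank [2] obtained uniform output with a small probability of failure, and approximate weighted sampling is treated in [4]. Here we need no error, no failure, and a size that does not depend on the weights.

The first lemma deals with the real numbers. Its part (i) is the classical fact that threshold functions have small integer weights [15].

**Lemma 2.** *Let $\lambda$ be a real affine function on $\{0,1\}^n$, $n\ge1$. There are ordinary circuits, of size bounded by a polynomial in $n$ alone, which on input $u$*

1. *decide whether $\lambda(u)\ge0$;*
2. *using coins, return 1 with probability exactly $e^{-\lambda(u)}$ whenever $\lambda(u)\geq 0$.*

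**Proof.** Write $\hat u=(1,u)$ and $\lambda(u)=a\cdot\hat u$. Consider the cone of all $b\in\mathbb R^{n+1}$ such that $b\cdot\hat u\ge0$ whenever $\lambda(u)\ge0$, and $b\cdot\hat u\le0$ whenever $\lambda(u)<0$. This cone contains $a$. It is pointed because the vectors $\hat u$ span $\mathbb R^{n+1}$.

Each extreme ray solves $n$ independent equations $b\cdot\hat u=0$. By Cramer's rule it is spanned by an integer vector with entries at most $n!$ in absolute value. Carathéodory's theorem therefore gives
$$\lambda(u)=\sum_{j=1}^t\mu_j\,r_j(u),\qquad t\le n+1,\quad \mu_j>0,$$
where $r_j(u)=b_j\cdot\hat u$ and the $b_j$ are such integer vectors in the cone. The integers $r_j(u)$ have absolute value at most $(n+1)!$, so circuits of polynomial size compute them.

ad (i). We have $\lambda(u)\ge0$ if and only if $r_j(u)\ge0$ for all $j$.

ad (ii). Write $r_j(u)=\sum_k2^kr_{jk}(u)$ in binary. Take coins $\omega_{jk}$ equal to 1 with probability $\exp(-2^k\mu_j)$. Return 1 if and only if $\omega_{jk}=1$ for all pairs with $r_{jk}(u)=1$. The probability of this is $e^{-\lambda(u)}$. □

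The second lemma is a form of Sipser's coding lemma [18].

**Lemma 3.** *Let $\emptyset\ne T\subseteq\{0,1\}^n$, $n\geq 1$, have a nondeterministic circuit of size $s$. There are a set $I=\{1,\dots,n\}\times\{0,1\}^k$ with $|I|\le4n|T|$ and an oracle circuit of size polynomial in $s$ computing a map $g:I\to T\cup\{\bot\}$ that takes every value in $T$ exactly once.*

**Proof.** Choose $k$ with $2|T|\le2^k<4|T|$. Say that a linear map $h:\mathbb F_2^n\to\mathbb F_2^k$ *isolates* $u\in T$ if $h(v)\ne h(u)$ for all other $v\in T$. A random map fails to isolate a given $u$ with probability less than $1/2$. By the union bound there are $h_1,\dots,h_n$ such that every $u\in T$ is isolated by one of them. Fix these maps.

On input $(i,c)$, search for the first $u\in T$ with $h_i(u)=c$. Return it if it exists and $i$ is the least index for which $h_i$ isolates $u$. Otherwise return $\bot$. The search and the isolation checks need $O(n)$ ∃-gates. Each $u$ is returned precisely on the input $(i,h_i(u))$, where $i$ is its least isolating index. □

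**Lemma 4.** *Let $T$ be as in Lemma 3, let $a\in\mathbb R^n$, and put $\rho(u)=e^{a\cdot u}$ and $\rho(T)=\sum_{u\in T}\rho(u)$. There is an oracle circuit with coins that returns each $u\in T$ with probability exactly $\rho(u)/\rho(T)$. Its size is bounded by a polynomial in $s$ alone.*

**Proof.** *Step 1.* We first construct a circuit that fails with some probability $\delta\le2^{-n}$ and has the required distribution conditionally on not failing.

Rescale $\rho$ so that its maximum on $T$ is 1, and put $Z=\rho(T)\ge1$. Split $T$ into layers
$$T_j=\{u\in T:2^{-j-1}<\rho(u)\le2^{-j}\}\quad(0\le j<n),\qquad T_n=\{u\in T:\rho(u)\le2^{-n}\},$$
and discard the empty ones. By Lemma 2(i), each layer has a nondeterministic circuit of polynomial size. Lemma 3 gives maps $g_j:I_j\to T_j\cup\{\bot\}$, and
$$Q:=\sum_j2^{-j}|I_j|\le4n\sum_j2^{-j}|T_j|\le4n(2Z+1)\le12nZ.$$

In one *trial*, choose $j$ with probability $2^{-j}|I_j|/Q$ and apply $g_j$ to a uniformly chosen element of $I_j$. If the result is some $u\ne\bot$, accept it with probability $2^j\rho(u)\le1$, using Lemma 2(ii).

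A trial accepts a given $u\in T$ with probability exactly $\rho(u)/Q$. It therefore succeeds with probability $Z/Q\ge1/(12n)$. Make $12n^2$ independent trials and return the first accepted point. All trials fail with probability $\delta\le e^{-n}\le2^{-n}$.

*Step 2.* Let $u^*$ be a point of $T$ of greatest weight. Then $p^*=\rho(u^*)/\rho(T)\ge2^{-n}$. If $T=\{u^*\}$ there is nothing to prove.

Otherwise apply Step 1 to $T'=T\setminus\{u^*\}$, and let $\delta\le p^*$ be the failure probability. Toss a coin that equals 1 with probability $(1-p^*)/(1-\delta)\le1$. If it equals 1 and the circuit for $T'$ succeeds, return the output of that circuit. In all other cases return $u^*$. A point $u\in T'$ is returned with probability
$$(1-p^*)\frac{\rho(u)}{\rho(T')}=\frac{\rho(u)}{\rho(T)},$$
and the remaining probability $p^*$ goes to $u^*$. □

### 4.2. The two simulations

**Theorem 2.** *There is a polynomial $q$ such that every basic assignment on binary variables with a Dempster representation of size $s$ has a compositional representation of size at most $q(s)$. This representation can be chosen perfect and of dimension at most three.*

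**Proof.** Encode a choice of focal elements $A_1,\dots,A_\ell$ by a string $u$, with $u_{i,A}=1$ if and only if $A_i=A$. Let $T$ be the set of strings that encode a choice with nonempty join. It has a nondeterministic circuit of size polynomial in $s$, the witness being a point of the join.

Put $a_{i,A}=\ln m_i(A)$, so that $\rho(u)=\prod_im_i(A_i)$ on $T$. By Lemma 4, an oracle circuit $G$ of polynomial size draws $(A_1,\dots,A_\ell)$ from exactly the conditional distribution in Dempster's rule. Let $\varphi(u,x,y)$ check that $(x,y)$ belongs to $A_1\bowtie\dots\bowtie A_\ell$. This is a sampler for the represented assignment, and Theorem 1 completes the proof. □

For Bayesian assignments, Dempster's rule is normalized pointwise multiplication. Hence Theorem 2 has a consequence for ordinary Markov random fields.

**Corollary 1.** *Fix $k$. Every probability distribution proportional to a product of $\ell$ nonnegative functions of at most $k$ binary variables each, every variable occurring in some factor, is a marginal of a perfect sequence of $\ell^{O(1)}$ basic assignments of dimension at most three.*

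**Remark.** The construction uses constants such as the cardinalities of the layers, and we do not claim that it can be carried out quickly. A perfect sequence displays the one-dimensional marginals of the model, and computing these is NP-hard already for Bayesian networks [5].

For the opposite direction we use nonuniform complexity classes, as is customary when representation languages are compared [3].

**Theorem 3.** *For basic assignments on binary variables the following are equivalent.*

- *(a) $\operatorname{size}_\oplus(m)$ is bounded by a fixed polynomial in $\operatorname{size}_\triangleright(m)$ for all $m$.*
- *(b) The same holds for all Bayesian $m$.*
- *(c) coNP ⊆ NP/poly.*

**Proof.** (a) ⇒ (b) is trivial.

(b) ⇒ (c). Let $\chi$ be the characteristic function of a language in NP. Let $p_n$ be the distribution of $(x,\chi(x))$, with $x$ uniform on $\{0,1\}^n$. It has a sampler of polynomial size with one ∃-gate. By Theorem 1 and (b), it has a Dempster representation of polynomial size.

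By (1), $\operatorname{supp}p_n$ then has a nondeterministic circuit of polynomial size: guess the auxiliary variables and check membership in each $\operatorname{supp}m_i$. Since $\chi(x)=0$ if and only if $(x,0)\in\operatorname{supp}p_n$, the complement of the language is in NP/poly.

(c) ⇒ (a). Take the sampler given by Theorem 1. By (c), unsatisfiability of circuits has nondeterministic circuits of polynomial size. So both answers of every ∃-gate have short certificates. By guessing the values of all gates of $G$ together with these certificates, we obtain an ordinary circuit $\theta$ of polynomial size with
$$R(\omega)=\{x:\exists y\ \theta(\omega,x,y)=1\}.$$

Introduce a variable for each input and gate of $\theta$. Use Bayesian assignments for the coins and vacuous ones for $x$ and $y$. For each gate, use the assignment whose only focal element is the graph of the gate. For the output, use the assignment whose only focal element is $\{1\}$.

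For every $\omega$ of positive probability, the join of the chosen focal elements has projection $R(\omega)\ne\emptyset$. There is no conflict, and the Dempster combination has marginal $m$. □

Condition (c) implies that the polynomial hierarchy collapses to its third level [21]. Unless that happens, compositional models are strictly more succinct than models based on Dempster's rule, even for probability distributions. They are then also more succinct than Bayesian networks with hidden variables, since normalizing each table of such a network gives a Dempster representation.

## 5. Width

### 5.1. Decomposable models

Sets $H_1,\dots,H_r$ have the *running intersection property* (RIP) if for every $j>1$ there is $\pi(j)<j$ with
$$H_j\cap(H_1\cup\dots\cup H_{j-1})\subseteq H_{\pi(j)}.$$
We regard $\pi$ as the parent map of a rooted tree. The nodes containing a given variable form a connected subtree. By inserting copies of the sets, we may always arrange that no node has more than two children.

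**Definition 4.** The *width* of a representation is the least $k$ such that every $K_i$ is contained in a member of one RIP sequence of sets with at most $k$ elements. Thus width is treewidth plus one. The least widths of compositional and Dempster representations of $m$, of any size, are denoted $w_\triangleright(m)$ and $w_\oplus(m)$. For Bayesian $m$, let $w_P(m)$ be the least width of a representation by a perfect sequence of Bayesian assignments.

The last number is the width needed within probability theory when hidden binary variables are allowed. As in probability theory, we can pass to decomposable models (compare [9]).

**Lemma 5.** *A representation of width $k$, of any of these three kinds, can be replaced by one of the same kind whose index sets have RIP and at most $k$ elements.*

**Proof.** Let $H_1,\dots,H_r$ be the covering sets. We may assume that they are nonempty and that their union is $V_\ell$. For Dempster's rule, allocate each $m_i$ to some $H_j\supseteq K_i$. Then combine the assignments allocated to each $H_j$, together with the vacuous one on $H_j$.

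For composition, assume by (F1) that the sequence is perfect, and let $M$ be its composition. Then $(K_i\setminus S_i)\perp\!\!\!\perp(V_{i-1}\setminus S_i)\mid S_i$ for every $i$. Order the variables by first appearance. For $v\in K_i\setminus S_i$, call the predecessors of $v$ in $K_i$ its parents. By (F2), each variable is independent of its other predecessors given its parents.

In any semigraphoid this property implies $I\perp\!\!\!\perp J\mid S$ whenever $S$ separates $I$ from $J$ in the undirected graph in which every variable together with its parents forms a complete set [20, 14]. Every edge of this graph lies in some $H_j$. Hence $H_j\cap(H_1\cup\dots\cup H_{j-1})$ separates the rest of $H_j$ from the rest of the earlier sets. By induction,
$$M=M^{\downarrow H_1}\triangleright\dots\triangleright M^{\downarrow H_r}.$$
If the original perfect sequence is Bayesian, then so are $M$ and its marginals. □

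We say that random objects $\Lambda_1,\dots,\Lambda_\ell$ are *Markov along $\pi$* if the conditional distribution of each $\Lambda_i$, $i>1$, given its predecessors depends only on $\Lambda_{\pi(i)}$. The next lemma stores a string of $2^t$ bits in $t+1$ variables, as the graph of a Boolean function.

**Lemma 6.** *Let $K_1,\dots,K_\ell$ be possibly empty sets having RIP with parent map $\pi$. Let $R\subseteq\mathbf X_{V_\ell}$ be a random nonempty set that is the join of its projections $B_i=R^{\downarrow K_i}$. Suppose that each $B_i$ is a function of a random string $\Lambda_i$ of $2^t$ bits, and that these strings are Markov along $\pi$. Then the distribution of $R$ has a compositional representation of width at most $t+2+\max_i|K_i|$.*

**Proof.** Introduce a group $a$ of $t$ address variables and data variables $d_1,\dots,d_\ell$. View $\Lambda_i$ as a function of $a$, and let $E_i$ be its graph in the variables $(a,d_i)$. Put
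$$F_1=E_1\times B_1,\qquad F_i=(E_{\pi(i)}\bowtie E_i)\times B_i\quad(i>1).$$
Let $m_i$ be the distribution of $F_i$. The index sets of these assignments have RIP and satisfy the stated bound. The $i$th meets the earlier ones in $a\cup\{d_{\pi(i)}\}\cup S_i$.

The projections of $F_1\bowtie\dots\bowtie F_{i-1}$ and of $F_i$ to this separator both equal $E_{\pi(i)}\times R^{\downarrow S_i}$. This set determines $\Lambda_{\pi(i)}$. It is also determined by $\Lambda_{\pi(i)}$, because $S_i\subseteq K_{\pi(i)}$.

So step $i$ of Lemma 1 draws $F_i$ from its conditional distribution given $\Lambda_{\pi(i)}$. By the Markov property, this is its conditional distribution given $F_1,\dots,F_{i-1}$. Hence $m_1\triangleright\dots\triangleright m_\ell$ is the distribution of $F_1\bowtie\dots\bowtie F_\ell$, whose projection to $V_\ell$ is $R$. □

**Theorem 4.** *For every basic assignment $m$ and every probability distribution $p$ on binary variables,*

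1. $w_\triangleright(m)\le2w_\oplus(m)+4$;
2. $w_\oplus(m)\le2^{w_\triangleright(m)+1}+w_\triangleright(m)$;
3. $\log_2w_P(p)-1\le w_\triangleright(p)\le\lceil\log_2w_P(p)\rceil+3$.

**Proof.** By Lemma 5 we may start from representations whose index sets $K_i$ have RIP and at most $k$ elements.

ad (i). Assume that no node has more than two children, placing vacuous assignments on inserted copies. Let $A_1,\dots,A_\ell$ be the focal elements drawn in Dempster's rule, conditioned on their join $R$ being nonempty. Define the usual upward messages [17] by
$$W_i=A_i\bowtie\mathop{\bowtie}_{j:\,\pi(j)=i}U_j,\qquad U_i=W_i^{\downarrow S_i}.$$
By RIP, $W_i$ is the projection to $K_i$ of the join of all $A_j$ in the subtree at $i$. In particular, $R\ne\emptyset$ is equivalent to $W_1\ne\emptyset$.

Let $\Gamma_i$ consist of $A_i$ and the messages $U_j$ from the children of $i$. Then $W_i$ is a function of $\Gamma_i$, and $U_i$ is a component of $\Gamma_{\pi(i)}$. The joint distribution of the $\Gamma_i$ is proportional to
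$$[W_1\ne\emptyset]\ \prod_im_i(A_i)\ \prod_{i>1}\big[U_i=W_i^{\downarrow S_i}\big],$$
where brackets denote indicators. This is a product over nodes and edges of the tree, so the $\Gamma_i$ are Markov along $\pi$.

The projections $B_i=R^{\downarrow K_i}$ satisfy $B_1=W_1$ and $B_i=W_i\bowtie B_{\pi(i)}^{\downarrow S_i}$. Therefore the pairs $\Lambda_i=(\Gamma_i,B_i)$ are also Markov along $\pi$. Since $B_i\subseteq A_i$, the join of the $B_i$ is $R$. Each $\Lambda_i$ consists of at most four subsets of frames with at most $2^k$ points. Lemma 6 applies with $t=k+2$ and gives width at most $2k+4$.

ad (ii). In Lemma 1, step $i$ depends on the past only through $R_{i-1}^{\downarrow S_i}=B_{\pi(i)}^{\downarrow S_i}$. So the $B_i$ are Markov along $\pi$. Introduce a group $Y_i$ of at most $2^k$ variables to encode a subset $B$ of $\mathbf X_{K_i}$, and write $\langle B\rangle$ for its code.

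On $Y_1\cup K_1$ give the set $\{\langle B\rangle\}\times B$ the mass $\Pr(B_1=B)$. For $i>1$, on $Y_{\pi(i)}\cup Y_i\cup K_i$ give the set $\{(\langle B'\rangle,\langle B\rangle)\}\times B$ a mass proportional to $\Pr(B_i=B\mid B_{\pi(i)}=B')$. Here $B'$ ranges over the values of positive probability.

A choice of focal elements has nonempty join exactly when its codes agree. Its weight is then proportional to the probability of the encoded tuple $(B_1,\dots,B_\ell)$, and its join projects to $B_1\bowtie\dots\bowtie B_\ell$. This is a Dempster representation whose index sets have RIP and at most $2^{k+1}+k$ elements.

ad (iii). For the lower bound, use the same codes $Y_i$, now as ordinary random variables. Since $p$ is Bayesian, each $v\in N$ is constant on $R_\ell$. Its value is therefore a function of $Y_{i(v)}$, where $i(v)$ is any index with $v\in K_{i(v)}$. The joint distribution is the composition of its marginals on the RIP sequence formed by $Y_1$, the sets $Y_{\pi(i)}\cup Y_i$, and the sets $Y_{i(v)}\cup\{v\}$. Thus $w_P(p)\le2^{k+1}$.

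For the upper bound, let $\xi$ be the random point of a probabilistic representation. The strings $\xi^{\downarrow K_i}$ are Markov along $\pi$, and can be padded to $2^t$ bits with $t=\lceil\log_2k\rceil$. For each $v\in N$, append a leaf below a node containing $v$ and give it the string of that node. Apply Lemma 6 to $R=\{\xi^{\downarrow N}\}$, with index set $\{v\}$ at each new leaf and the empty index set at all old nodes. The width is at most $t+3$. □

### 5.2. Short sequences of small width

The assignments in Lemma 6 may have very many focal elements. We now show that the logarithmic width can be achieved with small size when the distribution is easy to generate.

A *program* is a list of instructions acting on one-bit registers, initially zero. An instruction overwrites a register by a new coin, overwrites it by a Boolean function of two registers, or outputs a register.

**Theorem 5.** *The output distribution of a program with $r\ge2$ registers and $s$ instructions has a compositional representation of dimension at most three, size $O(s\log r)$ and width at most $\lceil\log_2r\rceil+4$.*

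**Proof.** We use the steps of Section 3.1. Introduce a group $a$ of $t=\lceil\log_2r\rceil$ free address variables. We maintain a variable $d$ which, on the current set, equals the content of the register with address $a$. Initially $d=0$.

For a fixed address $c$, a chain of $t$ gates computes the indicator $e=[a=c]$. To read register $c$, compute $e\wedge d$ and test it. The result is a settled variable equal to the content of the register. To write a settled value $b$ into register $c$, compute
$$d'=(d\wedge\neg e)\vee(b\wedge e)$$
and use $d'$ in place of $d$ from then on. Each instruction needs at most two reads, one coin or gate, and one write, hence $O(t)$ steps. The variables of $N$ are the results of the reads made by output instructions.

Let $H_i$ consist of the address variables and all variables introduced by step $i$ that occur in step $i$ or later. Each variable lies in consecutive sets $H_i$, so these sets have RIP. Besides the address variables, $H_i$ contains at most four variables: the current $d$ and at most three intermediate values, or four intermediate values while $d$ is being replaced. □

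In particular, a Bayesian network on binary variables with tables of total size $s$ has a compositional representation of size polynomial in $s$ and width $O(\log s)$, whatever its own treewidth.

Dempster's rule admits no such compression. The following proof uses the standard rectangle argument for error-correcting codes (see, e.g., [6]).

**Theorem 6.** *For all sufficiently large $n$ there is a probability distribution $p$ on $n$ binary variables that has a compositional representation of dimension at most three, size $O(n^2\log n)$ and width at most $\lceil\log_2n\rceil+4$, whereas $w_\oplus(p)\ge\lfloor n/20\rfloor$.*

**Proof.** At most $2^{0.47n}$ vectors of $\mathbb F_2^n$ have weight at most $n/10$. A fixed nonzero vector belongs to a random subspace of dimension $\lfloor n/2\rfloor$ with probability at most $2^{-\lfloor n/2\rfloor}$, and the same bound holds for the dual subspace. So for large $n$ there is a subspace $C$ such that all nonzero words of $C$ and of $C^\perp$ have weight greater than $n/10$.

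Let $p$ be uniform on $C$. It is generated by a program with at most $n$ registers and $O(n^2)$ instructions. Theorem 5 gives the first assertion.

Now take any Dempster representation of $p$ and a covering RIP sequence. For each $v\in N$, append a marked leaf carrying a copy of a set that contains $v$. Then arrange that no node has more than two children.

Put $h=\lfloor n/20\rfloor$. Choose a node whose subtree contains at least $h$ marked leaves, while the subtree of each child contains fewer. Let $H$ be the set at this node, and let $I\subseteq N$ correspond to the marked leaves in its subtree. Then $h\le|I|\le n/10$.

Let $\Sigma$ be the support (1) of the combination, so that $\Sigma^{\downarrow N}=C$. Suppose that $\xi,\xi'\in\Sigma$ agree on $H$. By RIP and (1), the point equal to $\xi$ on the variables of the subtree and to $\xi'$ elsewhere also belongs to $\Sigma$. Its projection to $N$ is a word of $C$ that agrees with $\xi$ on $I$ and with $\xi'$ outside $I$. Distinct words of $C$ differ in more than $|I|$ places, so $\xi^{\downarrow I}=\xi'^{\downarrow I}$.

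Thus, on $\Sigma$, the values on $H$ determine those on $I$. Moreover $C^{\downarrow I}=\mathbf X_I$, because no nonzero word of $C^\perp$ is supported in $I$. Hence $|H|\ge|I|\ge h$. □

The compression has a cost for inference. The exponential time hypothesis [7] implies that satisfiability of 3-CNF formulas in $n$ variables cannot be decided in time $2^{o(n)}$.

**Corollary 2.** *Consider generating sequences of dimension at most three and size $s$, with rational masses, given together with a covering RIP sequence of width $k$. Under the exponential time hypothesis, no algorithm decides in time $2^{o(2^k)}s^{O(1)}$ whether the marginal on a given variable gives positive mass to $\{1\}$.*

**Proof.** A program with $n+O(1)$ registers can evaluate a 3-CNF formula on $n$ fair coins and output the result. The construction of Theorem 5 takes polynomial time, uses only a fixed finite set of rational masses, and gives $2^k=O(n)$. The output equals 1 with positive probability if and only if the formula is satisfiable. □

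## 6. Conclusions

For binary variables, and with auxiliary variables allowed, we have characterized the compositional models of polynomial size and compared them with models based on Dempster's rule. Composition simulates Dempster's rule exactly with polynomial overhead in size. By a different construction, it does so with linear overhead in width. The reverse simulation in size is equivalent to coNP ⊆ NP/poly, and in width it has an exponential cost that cannot be avoided. Both separations occur already for probability distributions. So non-Bayesian auxiliary variables can be useful even when everything observed is probabilistic.

Two questions remain open. We have not shown that polynomial size and linear width can be achieved by one and the same simulation. We also do not know whether the Dempster combination of two assignments, each given by a small compositional representation, again has a small compositional representation. The proof of Theorem 2 does not apply there, because the absence of conflict then depends on the answers of ∃-gates and need not be an NP event.
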